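# A Simple Deterministic Approximate Counter and the Limits of Constant Amortized Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-multiplicative-accurate counter allows reads to be off by a factor of $k$. Hendler, Khattabi, Milani and Travers stated that $n$ processes can implement one, wait-free and linearizable, with constant amortized step complexity whenever $k\ge\sqrt n$. We give a nine-line read/write counter with a short, self-contained proof. It is wait-free and linearizable for every integer $k\ge\sqrt n$. It averages at most $15$ steps per operation in executions with at least $n\log_2 n$ operations, and at most $9+6/\varepsilon$ in all executions if $k^2\ge n^{1+\varepsilon}$.

Some restriction is needed, because the original statement is false. For $k=\sqrt n$, every deterministic wait-free linearizable implementation from read, write and test&set has amortized step complexity $\Omega(\log\log^* n)$. We also determine the optimal complexity in this model, up to a constant factor, for every $k\ge\sqrt n$.

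## I. Introduction

Exact shared counters are expensive, and one way to reduce their cost is to accept approximate answers. A *$k$-multiplicative-accurate counter* has two operations, *CounterIncrement* and *CounterRead*. A read that follows $v$ increments may return any $x$ with $v/k\le x\le kv$.

The main theorem of Hendler, Khattabi, Milani and Travers [1, Theorem III.9] asserts that their unbounded counter is wait-free and linearizable, with constant amortized step complexity, for all $k\ge\sqrt n$.

**This theorem cannot be proved as stated.** With $n=4$ and $k=2$, the algorithm of [1] can return $2$ after five increments in a sequential execution. Moreover, no other algorithm in the same model achieves the stated bound over the whole range. This paper gives a simple proof of a corrected theorem, and then identifies exactly when constant amortized complexity is possible for $k\ge\sqrt n$.

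### A. Related Work

Jayanti, Tan and Toueg [2] showed that exact counters built from historyless primitives need $\Omega(n)$ steps in the worst case. Aspnes, Attiya and Censor-Hillel [3] achieved polylogarithmic cost for polynomially many increments. Baig et al. [4] achieved $O(\log^2 n)$ amortized cost for any number of increments.

The closest work is [1], and I know of no simpler treatment of its counter. That algorithm assigns batches of increments to test&set bits and helps slow readers through sequence numbers. I recall that Khattabi's doctoral thesis states the result for $k\ge n$, although I could not confirm this. The failure of that particular algorithm may therefore be known.

Our counter keeps two ideas from [1]: geometric thresholds, and readers that resume where they stopped. Storing a maximum in one-bit registers, with a linear-time fallback, comes from [3]. Placing a read by an intermediate-value argument is folklore for the counter that sums one register per process; see also Rinberg and Keidar [5].

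Our lower bound combines the covering and perturbation method of [2], [6], the slow spread of information used by Attiya and Hendler [7], and the erasure of processes used by Anderson and Kim [8].

### B. Contribution

*A simple counter.* Theorem III.4 is the corrected theorem, with the bounds given in the abstract. Each increment performs two writes. The algorithm needs no test&set and no sequence numbers, and its proof uses no outside result. It has constant amortized complexity for all parameters for which the algorithm of [1] is correct.

*The exact range.* For $k\ge\sqrt n$, put
$$\kappa=\lfloor k^2/n\rfloor,\qquad \Delta=\max\{0,\ \log^* n-\log^*\kappa\},$$
where $\log^* y$ is the number of applications of $\log_2$ that bring $y$ to at most $1$. Sections IV and V show that the optimal amortized step complexity of deterministic wait-free linearizable implementations from read, write and test&set is $\Theta(\log(\Delta+2))$. The simple proof does not depend on these two sections.

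## II. Model and Preliminaries

We use the model of [1]. There are $n\ge2$ deterministic, asynchronous, crash-prone processes and an unbounded supply of base objects. Throughout, $k\ge\sqrt n$ is an integer, so $k\ge2$.

A *step* applies read, write or test&set to one base object. Test&set stores $1$ and returns the previous value. An implementation is *wait-free* if every operation ends within finitely many steps of its caller. It is *linearizable* [9] if the complete operations, and possibly some incomplete ones, can be placed at points of their intervals so that the resulting order obeys the specification.

The *amortized step complexity* is the supremum, over all finite executions, of the number of steps divided by the number of operations invoked. "Constant" means independent of $n$ and $k$.

The following criterion reduces linearizability to two inequalities.

**Lemma II.1.** *Let every complete increment, and possibly some incomplete ones, take effect at distinct points of their intervals. Let $v(\tau)$ count those that have taken effect by time $\tau$. Suppose every complete read, with interval $[\tau_0,\tau_1]$, returns an integer $x\ge0$ such that*
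$$v(\tau_0)\le kx\qquad\text{and}\qquad x\le k\,v(\tau_1).\tag{1}$$
*Then the execution is linearizable.*

*Proof.* Place the read at the first time $\tau\in[\tau_0,\tau_1]$ with $v(\tau)\ge x/k$, which exists by the second inequality. If $\tau=\tau_0$, then $v(\tau)\le kx$ by the first. Otherwise, since $v$ grows in unit steps, $v(\tau)=\lceil x/k\rceil\le kx$. ∎

## III. An Unbounded $k$-multiplicative-accurate Counter from Registers

Split the processes into three *teams*, each of size at most $\lceil n/3\rceil\le n/2$. Let
$$b=\lfloor 2k^2/n\rfloor,\qquad\text{so that}\qquad b\ge2\quad\text{and}\quad bn/2\le k^2.$$
The largest individual count in a team determines the team's total up to a factor $n/2$. It therefore suffices to know that largest count up to a factor $b$.

**Algorithm 1** (code for process $i$, a member of team $g(i)$)

```
Shared:            H[1..n], initially 0
                   bits F_g[t] for g = 1,2,3 and t ≥ 1, initially 0
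Persistent local:  c = 0;  t_1 = t_2 = t_3 = 1

CounterIncrement()
1   c ← c + 1
2   H[i] ← c
3   F_g(i)[c] ← 1

CounterRead()
4   for g = 1, 2, 3:
5       a ← 0
6       while F_g[t_g] = 1:
7           t_g ← b·t_g;  a ← a + 1
8           if a = n: return H[1] + ... + H[n]
9   return k·(⌊t_1/b⌋ + ⌊t_2/b⌋ + ⌊t_3/b⌋)
```

### A. The *CounterIncrement* operation

An increment takes effect at line 3. Let $v_g$ count the increments of team $g$ that have taken effect, so $v=v_1+v_2+v_3$. The flag $F_g[t]$ equals $1$ exactly when some member of team $g$ has at least $t$ such increments. Hence, at all times,
$$F_g[t]=1\ \Rightarrow\ v_g\ge t,\qquad\quad F_g[t]=0\ \Rightarrow\ v_g\le (t-1)\,n/2.\tag{2}$$

### B. The *CounterRead* operation

For each team, the reader moves a pointer through $1,b,b^2,\dots$ until it finds a flag equal to $0$. We call an execution of line 7 an *advance*. If one pointer advances $n$ times within an operation, the reader instead reads the entries of $H$ one by one and returns their sum.

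### C. Proof

#### 1) Wait-freedom

**Lemma III.1.** *An increment takes two steps, and a read takes at most $4n$.*

*Proof.* A read probes at most $n$ flags per team and reads $H$ at most once. ∎

#### 2) Linearizability

**Lemma III.2.** *Algorithm 1 is linearizable.*

*Proof.* We verify (1) for a read that returns $x$.

Suppose it returns at line 9. Put $w_g=\lfloor t_g/b\rfloor$, so $x=k(w_1+w_2+w_3)$. Since $t_g$ is a power of $b$, we have $t_g-1\le bw_g$. The read found $F_g[t_g]=0$, so (2) gives
$$v_g(\tau_0)\le bw_g\,n/2\le k^2w_g.$$
Either $w_g=0$ or the process has already found $F_g[w_g]=1$, so $w_g\le v_g(\tau_1)$. Summing both bounds over $g$ gives (1).

Suppose it returns at line 8. Each $H[i]$ is nondecreasing, and exceeds by $0$ or $1$ the number of increments of $i$ that have taken effect. Thus $v(\tau_0)\le x\le v(\tau_1)+n$. The read saw $n$ different flags equal to $1$, so $v(\tau_1)\ge n$. Hence $x\le2v(\tau_1)\le k\,v(\tau_1)$. ∎

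#### 3) Complexity analysis

**Lemma III.3.** *An execution with $N$ operations has at most $9N+6\min(N,n)\log_b n$ steps.*

*Proof.* Suppose there are $s$ increments, $r$ reads and $A$ advances. A read makes at most three probes that return $0$, and every other probe causes an advance. The $n$ steps of line 8 can be charged to the $n$ advances before them. So there are at most $2s+3r+2A$ steps.

A pointer advances only from powers of $b$ that are at most $s$. Since $\log_b y\le y$, there are at most $1+\log_b n+s/n$ such powers. At most $3\min(r,n)$ pointers are used, so
$$A\le 3r+3\min(r,n)\log_b n+3s.$$
The total is at most $8s+9r+6\min(r,n)\log_b n$. ∎

We always have $b\ge2$, and $b\ge n^\varepsilon$ when $k^2\ge n^{1+\varepsilon}$. The three lemmas therefore give the corrected theorem.

**Theorem III.4.** *For every integer $k\ge\sqrt n$, Algorithm 1 implements a wait-free linearizable unbounded $k$-multiplicative-accurate counter from reads and writes. Moreover:*

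1. *Every execution with at least $n\log_2 n$ operations averages at most $15$ steps per operation.*
2. *If $k^2\ge n^{1+\varepsilon}$ with $\varepsilon>0$, the amortized step complexity, over all executions, is at most $9+6/\varepsilon$.*

## IV. An Amortized Step Complexity Lower Bound for $k\ge\sqrt n$

### A. A counterexample to the algorithm of [1]

Let $n\ge k+2$. One process performs $k$ increments, and then each other process in turn performs $k-1$.

In the algorithm of [1], the first increment of each process applies test&set to $\mathit{switch}_0$ and raises that process's threshold to $k$. Only the first process succeeds and resets its local count. All local counts thus end at $k-1$, and no other switch is set. A read now returns $\mathit{ReturnValue}(0,0)=k$. This is too small, since
$$v=1+n(k-1)\ge k^2+k-1>k^2.$$
The error lies in the last calculation of [1, Lemma III.5], which extracts a term from a sum that is empty when $q=0$.

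That algorithm can therefore be correct only if $k\ge n-1$. Theorem III.4(2) covers this range with $\varepsilon=1/4$.

The rest of this section treats arbitrary algorithms. We force a read to finish after few objects have been inspected, and then hide many increments from it.

### B. Setting

Fix a wait-free linearizable implementation of finite amortized step complexity. Prefix every operation with a dummy read, and let the integer $C$ bound the resulting complexity. Each operation is invoked at its first step and returns at its last.

Let $\lceil n/2\rceil$ *incrementers* call *CounterIncrement* forever, and let the remaining *readers* call *CounterRead* forever. An execution is then determined by its schedule. A step *modifies* an object if it applies write or test&set to it. The value left by such a step does not depend on the object's previous value.

Define
$$d=2C+1,\quad L=2^d,\quad B_0=\max\{\kappa+1,\,19C,\,d(d+1)\},\quad B_{i+1}=2^{B_i^4}.$$
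We assume $n\ge B_{L+2}$ and derive a contradiction.

### C. Hiding increments

We shall choose sets of incrementers $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_L$ with $|J_i|\le B_i$. Let $\mathcal A_i$ be the set of executions of at most $B_i$ steps, all taken by processes of $J_i$. Then $\mathcal A_i\subseteq\mathcal A_{i+1}$ and $|\mathcal A_i|\le(B_i+1)^{B_i}$.

**Lemma IV.1.** *The sets $J_i$ can be chosen so that the following holds. For every $i<L$, every $\alpha\in\mathcal A_i$ and every set $Z$ of at most $B_i$ objects, there is an execution $\alpha\gamma$, with $\gamma$ performed by incrementers outside $J_i$, such that either*

1. *$\alpha\gamma\in\mathcal A_{i+1}$ and $\gamma$ modifies an object of $Z$, or*
2. *$\gamma$ modifies no object of $Z$ and completes more than $2k^2B_i$ increments.*

*Proof.* Suppose $J_i$ has been chosen. Write $B=B_i$ and fix $\alpha\in\mathcal A_i$. There are $M\ge n/4\ge B$ incrementers outside $J_i$. After $\alpha$, run them in round-robin order for $B^3$ rounds, and call this fragment $\Gamma$.

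Let $w_p$ be the number of increments that $p$ completes in $\Gamma$, and let $W=\sum_p w_p$. The execution $\alpha\Gamma$ invokes at least $B^3M/C\ge19B^2M$ operations. At most $B$ are invoked in $\alpha$, and at most $M$ of the others are incomplete. Since $k^2\le Bn$,
$$W>16B^2M\ge4B^2n\ge4k^2B.\tag{3}$$

*Each process depends on few steps.* The *source* of a step of $\Gamma$ is the last earlier step of $\Gamma$ that modifies the same object, if there is one. Call a set $S$ of steps *closed* if, whenever it contains a step of a process, it also contains all strictly earlier steps of that process and their sources.

A closed set can be executed after $\alpha$ in its original order. Indeed, by induction along $S$, each step applies the same primitive, with the same argument, to the same object as in $\Gamma$. It also gets the same response, unless it has a source outside $S$. In that case it is the last step of its process in $S$.

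Put $D(p,0)=\emptyset$. If the $t$-th step $e$ of $p$ has as its source the $t'$-th step $f$ of $q$, then $t'\le t$, and we put
$$D(p,t)=D(p,t-1)\cup\{e\}\cup D(q,t'-1)\cup\{f\}.$$
If $e$ has no source, omit the last two terms. By induction, $D(p,t)$ is closed, contains the first $t$ steps of $p$ and their sources, and has at most $2^{t+1}-2$ elements.

Let $D_p=D(p,B^3)$, so $|D_p|\le z:=2^{B^3+1}$. Any union of these sets is closed. If the union includes $D_p$, then $p$ completes $w_p$ increments in it.

*Choice of $J_{i+1}$.* The *weight* of an object is the sum of $w_p$ over those $p$ for which $D_p$ modifies it. The weights add up to at most $zW$. Call an object *heavy* if its weight exceeds $W/(2B)$. There are at most $2Bz$ heavy objects.

For each heavy object, select one $D_p$ that modifies it. Form $J_{i+1}$ by adding to $J_i$ all processes appearing in the selected sets, over all $\alpha\in\mathcal A_i$. As $B\ge19$,
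$$|J_{i+1}|\le B+(B+1)^B\cdot2Bz^2\le B_{i+1}\qquad\text{and}\qquad B+z\le B_{i+1}.$$

If $Z$ contains a heavy object, the set selected for that object gives alternative 1. Otherwise, the processes $p$ for which $D_p$ modifies an object of $Z$ account for at most $|Z|\,W/(2B)\le W/2$ increments. By (3), the union of the remaining sets $D_p$ gives alternative 2. ∎

Let $U$ be the set of objects accessed in executions of $\mathcal A_L$. Since $\mathcal A_L$ is closed under prefixes, $|U|\le|\mathcal A_L|\le X:=B_{L+1}$.

### D. Covering objects

**Definition IV.2.** Let $Q$ be a set of objects and let $0\le i<j\le L$. A *shield* for $Q$ with *window* $[i,j]$ is a pair $(\alpha,\lambda)$ such that:

- $\alpha\in\mathcal A_i$.
- $\lambda$ is a sequence of steps that distinct processes of $J_i$ are poised to take after $\alpha$. They modify distinct objects of $Q\cap U$, which we call *covered*.
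- If $\alpha\gamma\in\mathcal A_j$ and no process of $\lambda$ takes a step in $\gamma$, then $\gamma$ modifies no uncovered object of $Q$.

**Lemma IV.3.** *Let $(\alpha,\lambda)$ be a shield for $Q$ whose window has even length $j-i$, and let $o\notin Q$. Then $Q\cup\{o\}$ has a shield $(\alpha',\lambda')$ with a window half as long, such that each object of $Q$ has the same value after $\alpha'\lambda'$ as after $\alpha\lambda$.*

*Proof.* Let $m=(i+j)/2$. If $(\alpha,\lambda)$ is a shield for $Q\cup\{o\}$ with window $[i,m]$, we are done. Otherwise there is an execution $\alpha\gamma e\in\mathcal A_m$ in which $\gamma e$ avoids the processes of $\lambda$ and the step $e$ modifies $o$.

Take $(\alpha\gamma,\lambda e)$ with window $[m,j]$. This is a shield, because $o$ is now covered and every extension of $\alpha\gamma$ extends $\alpha$. The fragment $\gamma$ does not modify the uncovered objects of $Q$, and $\lambda$ overwrites the covered ones. So the values on $Q$ are preserved. ∎

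### E. Forcing a short read

**Lemma IV.4.** *There are a shield $(\alpha,\lambda)$ for a set $Q$ of at most $d$ objects and an execution $\alpha\lambda\beta$ such that $\beta$ consists of at most $d(d+1)$ reader steps, accesses no object of $U\setminus Q$, and completes a CounterRead.*

*Proof.* We build $\beta$ in $d$ rounds. Each participating reader is either *active* or a *leader*. An active reader *owns* the objects that it accesses in $\beta$ and that no leader accesses. To *erase* an active reader is to discard it and delete all its steps. After $t$ rounds we maintain three properties.

- **(a)** $(\alpha,\lambda)$ is a shield for a set $Q$ with $|Q|\le t$, and its window has length $2^{d-|Q|}$. The sequence $\alpha\lambda\beta$ is an execution, and $\beta$ accesses no object of $U\setminus Q$.
- **(b)** At least $X^{3^{d-t}}$ readers are active, and each has taken $t$ steps. There are at most $t$ leaders, and each has taken at most $t$ steps.
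- **(c)** No object has two owners. Erasing any set of active readers preserves the responses of all remaining steps, and the final values of all objects that the erased readers do not own.

Initially $\alpha,\lambda,\beta,Q$ are empty, the window is $[0,L]$, and all readers are active. Property (b) holds because $n\ge2^{X^4}$ and $X\ge3^d$.

For round $t+1$, put $Y=X^{3^{d-t-1}}$. At least $Y^3/3\ge(5Y)^2$ active readers are poised to apply the same kind of primitive. Among them, either $5Y$ are poised on pairwise different objects or $5Y$ are poised on one object. Keep these $5Y$ and erase the other active readers.

*Case 1: different objects.* Erase the readers poised on an object of $U$ or on an object accessed by a leader. This removes at most $X+d^2\le2Y$ of them.

Draw an arc from $r$ to $r'\ne r$ if $r$ is poised on an object owned by $r'$. Out-degrees are at most one, so the underlying graph is 3-colorable. Keep a color class of size at least $Y$, erase the other active readers, and let each survivor take its step. Each new step accesses an object outside $U$ that no other reader accesses. Hence (a)–(c) are preserved.

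*Case 2: one object $o$.* Erase the owner of $o$, if there is one. If $o\notin Q$, add it to $Q$ by Lemma IV.3. Changing the shield does not affect $\beta$ or its erased versions: the old objects of $Q$ keep their values, and objects outside $U$ still hold their initial values.

Make one active reader a leader. Let it and all active readers take their steps, with the new leader last if the primitive is write, and first otherwise. The new leader takes no steps after this round.

Since $o$ had no owner, its value at the start of the round is unaffected by erasures. That value and the leader's step determine the leader's response and the final value of $o$. Each active reader receives that starting value if it reads, $1$ if it applies test&set, and an acknowledgment if it writes. Hence (c) is preserved. So are (a) and (b), as $5Y-2\ge Y$.

After $d$ rounds, $R\ge X$ readers are active. If none has completed a read, then $\alpha\lambda\beta$ invokes at most $R+B_L+d+d^2\le2R$ operations. But it has at least $dR>2CR$ steps, which contradicts the amortized bound. So some active reader has completed a read. Erase all other active readers, leaving at most $d+d^2$ steps in $\beta$. ∎

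### F. Lower bound

Take $\alpha,\lambda,\beta,Q$ from Lemma IV.4, and let $[i,j]$ be the window. Let $x$ be the value returned by a read completed in $\beta$. At most $B_i+d\le2B_i$ increments are invoked in $\alpha\lambda\beta$, so $x\le2kB_i$.

Let $Z$ be the set of uncovered objects accessed in $\beta$. Then $|Z|\le d(d+1)\le B_i$, so Lemma IV.1 provides a fragment $\gamma$. It avoids the processes of $\lambda$, which lie in $J_i$.

Alternative 1 of that lemma is impossible. The modified object would lie in $U$ and be accessed by $\beta$, so it would be an uncovered object of $Q$. The shield forbids this, since $\mathcal A_{i+1}\subseteq\mathcal A_j$.

Thus alternative 2 holds. Every object accessed in $\beta$ is either overwritten by $\lambda$ or left unmodified by $\gamma$. Hence $\alpha\gamma\lambda\beta$ is an execution in which the same read returns $x$. More than $2k^2B_i$ increments now finish before that read starts, so $x>2kB_i$, a contradiction.

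Therefore $n<B_{L+2}$. Since $\log^*B_{i+1}\le\log^*B_i+2$,
$$\log^*n\le\log^*B_0+2(L+2)\le\log^*\kappa+2^{O(C)}.$$

Finally, let $a$ be the amortized complexity before the dummy reads were added. Then $a\ge1$, because a process whose first operation is a read needs a step to distinguish zero increments from one. We may thus take $C=\lceil a\rceil+1\le3a$, which proves the following.

**Theorem IV.5.** *For $k\ge\sqrt n$, every deterministic wait-free linearizable $k$-multiplicative-accurate counter from read, write and test&set has amortized step complexity $\Omega(\log(\Delta+2))$. For $n=k^2$, this is $\Omega(\log\log^* n)$.*

## V. A Matching Upper Bound

To match Theorem IV.5, we let flags certify increments pooled by several processes, so that the thresholds grow much faster. We use one published result.

**Fact** (Aspnes, Attiya and Censor-Hillel [3]). *For $m\ge2$ processes, there is a wait-free linearizable exact counter from read/write registers whose operations take $O(\log^2m)$ steps, provided at most $m^2$ increments are invoked.*

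Algorithm 1 suffices for $n<6$, so assume $n\ge6$. Split the processes into four teams of size at most $\sigma=\lfloor n/3\rfloor\ge2$. Put $T_{-1}=0$, $T_0=1$ and, for $j\ge1$,
$$h_j=\kappa T_{j-1},\qquad m_j=\min\{\sigma,\ 2^{\lceil h_j^{1/4}\rceil}\},\qquad T_j=m_jh_j.$$
Both $h_j$ and $T_j$ at least double from one index to the next.

Team $g$ has flags $F_g[j]$ for $j\ge0$, initially $0$. For each level $j\ge1$, split each team into at most $\lceil\sigma/m_j\rceil$ *committees* of at most $m_j$ members, and give each committee an exact counter.

### A. The *CounterIncrement* operation

Suppose process $i$ of team $g$ has completed $c$ increments. For every $j\ge1$ with $c\in\{h_j,2h_j,\dots,m_jh_j\}$, it first makes a *level-$j$ report*: it increments the counter of its level-$j$ committee, reads that counter, and sets $F_g[j]$ to $1$ if the value is at least $m_j$.

It then performs $c\gets c+1$, $H[i]\gets c$ and $F_g[0]\gets1$. The increment takes effect at this last write.

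**Lemma V.1.** *At all times, $F_g[j]=1$ implies $v_g\ge T_j$, and $F_g[j]=0$ implies $v_g\le k^2T_{j-1}$.*

*Proof.* The case $j=0$ is immediate, so let $j\ge1$. A process that has started $y$ level-$j$ reports has completed at least $yh_j$ increments. The flag is set only after $m_j$ reports have started, which gives the first claim.

Suppose the flag is $0$. Then each committee has completed fewer than $m_j$ reports. Otherwise, the completed report whose counter increment is linearized last would have set the flag. A process with $y<m_j$ completed reports has at most $(y+1)h_j$ increments that have taken effect. Therefore
$$v_g\le h_j\big(\lceil\sigma/m_j\rceil m_j+\sigma\big)\le3\sigma h_j\le k^2T_{j-1}.\qquad∎$$

### B. The *CounterRead* operation

For each team $g$, the reader seeks an index $j_g$ such that it reads $F_g[j_g]=0$ in the current operation, and either $j_g=0$ or it has at some time read $F_g[j_g-1]=1$. Let $\ell$ be the least index with $T_\ell\ge n$. The reader first probes $F_g[\ell]$.

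- If the flag is $0$, it bisects the interval $[-1,\ell]$. It probes the midpoint, and moves the lower end there on reading $1$ and the upper end there on reading $0$. When the ends are adjacent, $j_g$ is the upper end. This does not require the flags to be set in order.
- If the flag is $1$, it scans consecutive flags until it reads $0$, using a persistent pointer that is initially $\ell+1$. After $n$ advances of this pointer in one operation, it returns the sum of $H$ instead.

If all four indices are found, it returns $k\sum_gT_{j_g-1}$.

### C. Proof

Both operations are wait-free by construction. Lemma V.1 gives (1) for the value $k\sum_gT_{j_g-1}$. For the sum of $H$, the argument of Lemma III.2 applies, since $v(\tau_1)\ge T_\ell\ge n$. So the counter is linearizable.

Consider an execution with $s$ increments. A level-$j$ counter receives at most $m_j^2$ increments, so a level-$j$ report costs $O(\log^2m_j)=O(\sqrt{h_j})$ steps. There are at most $s/h_j$ such reports. Since $h_j\ge2^{j-1}$, all reports together cost $O(s)$.

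A pointer passes an index $j>\ell$ only if $s\ge T_j\ge2^{j-\ell}n$. Each of the $4n$ pointers thus advances at most $s/n$ times. So all advances, and the sums charged to them, cost $O(s)$. The remaining cost is $O(\log(\ell+2))$ per operation.

It remains to bound $\ell$. Let $j_0$ be the first index with $m_{j_0}=\sigma$. Then $T_{j_0+2}\ge\sigma^3\ge n$, so $\ell\le j_0+2$. For $j<j_0$,
$$h_{j+1}\ge 2^{h_j^{1/4}}\qquad\text{and}\qquad 2^{h_j^{1/4}}<n.$$
For $j\ge29$ we have $h_j\ge2^{28}$, which implies $2^{h_j^{1/4}/4}\ge h_j$. Hence, for indices in the range $[29,j_0)$, we have $\kappa\le h_j<n$ and $h_{j+2}\ge2^{h_j}$. In this range $\log^*h_j$ grows by at least one every two indices, so $\ell\le2\Delta+O(1)$.

Together with Theorem IV.5, this proves the following.

**Theorem V.2.** *For integers $n\ge2$ and $k\ge\sqrt n$, the optimal amortized step complexity of a deterministic wait-free linearizable unbounded $k$-multiplicative-accurate counter from read, write and test&set is $\Theta(\log(\Delta+2))$. Reads and writes suffice to attain it.*

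## VI. Discussion

For $k\ge\sqrt n$, constant amortized complexity is possible in this model exactly when $\Delta$ is bounded, that is, when $k^2/n$ is at least some fixed iterate of the logarithm of $n$. The obstruction arises only in short executions: after $n\log_2 n$ operations, Algorithm 1 has constant average cost throughout the range stated in [1].

The lower bound uses the fact that a delayed write or test&set overwrites whatever came before it. It does not address compare-and-swap or randomized implementations. The max register results and the lower bounds of [1] are not affected by the counterexample.
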